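\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fset}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\minrank}{minrk}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\Ind}{Ind}
\newcommand{\SC}{\textsc{Storage Capacity}}
\newcommand{\DIC}{\textsc{Dual Index Coding}}
\newcommand{\DMR}{\textsc{Dual Minrank}}

\begin{document}

\title{{\bf Kernels for Storage Capacity and Dual Index Coding\\ via Hall's Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The storage capacity of a graph is the largest amount of data that its vertices can hold when each of them must be repairable from its neighbors. The related index coding problem asks for the shortest broadcast that serves receivers whose side information is described by a graph. For undirected graphs, Haviv (2025) used crown decompositions to obtain kernels with at most $\max(3k-3,0)$ vertices for deciding whether the storage capacity is at least $k$, and whether a linear or a general index code can save $k$ transmissions.

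We give a short proof that treats the three problems at once. It uses a single reduction rule, two elementary inequalities that the problems share, and Hall's theorem. The same argument improves the bound to $\max(\frac52(k-1),0)$ vertices.
\end{abstract}

\section{Introduction}

Suppose that every vertex of an undirected graph $G$ is a server holding one symbol from an alphabet of size $q$, and that the symbol of any server must be recoverable from those of its neighbors. The amount of information that such a system can hold is the storage capacity $\Capa_q(G)$, a quantity due to Mazumdar~\cite{Mazumdar15} and to Shanmugam and Dimakis~\cite{ShanmugamD14}.

In the index coding problem of Birk and Kol~\cite{BirkKol98}, the vertices are receivers. Each of them wants one symbol of a message and already knows the symbols wanted by its neighbors. The least length of a broadcast that satisfies all of them is denoted by $\Ind_q(G)$. Bar-Yossef, Birk, Jayram, and Kol~\cite{BBJK06} showed that if the broadcast has to be linear over a field $\Fset$, then the least length is Haemers' minrank parameter $\minrank_\Fset(G)$~\cite{Haemers78}. Formal definitions appear in Section~\ref{sec:quantities}.

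Haviv~\cite{Haviv25} studied these quantities through three parameterized problems. In each, the input is a graph $G$ on $n$ vertices and an integer parameter $k \geq 0$.
\begin{itemize}
  \item $\SC_q$: is $\Capa_q(G) \geq k$?
  \item $\DIC_q$: is $\Ind_q(G) \leq n-k$?
  \item $\DMR_\Fset$: is $\minrank_\Fset(G) \leq n-k$?
\end{itemize}
Recall that a kernelization turns an instance, in polynomial time, into an instance with the same answer whose size and parameter are bounded in terms of $k$ alone. The main result of~\cite{Haviv25} (Theorems~1.1--1.3 there) is that each of the three problems has a kernelization whose output $(G',k')$ satisfies $k' \leq k$ and has at most $\max(3k'-3,0)$ vertices.

That proof invokes the crown lemma of Chor, Fellows, and Juedes~\cite{ChorFJ04}, which finds a large matching or a crown decomposition in any sufficiently large graph without isolated vertices. The effects of isolated vertices, of matchings, and of crowns are then determined for each of the three quantities, with the help of confusion graphs and of a duality inequality between storage capacity and index coding.

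\subsection{Our Contribution}

We give a simpler proof of this result, which also yields a smaller kernel.

\begin{theorem}\label{thm:kernel}
For every integer $q \geq 2$ and every field $\Fset$, each of the problems $\SC_q$, $\DIC_q$, and $\DMR_\Fset$ on undirected graphs has a polynomial-time kernelization that maps an instance $(G,k)$ to an equivalent instance $(G',k')$ such that $0 \leq k' \leq k$ and the number of vertices of $G'$ is at most
\[ \max\big(\tfrac52(k'-1),\,0\big) \leq \max(3k'-3,\,0). \]
\end{theorem}

The algorithm tries to assign to every vertex one of its neighbors, using no neighbor twice. If this is impossible, it takes a minimal set of vertices for which it is impossible, deletes this set together with its neighbors, and tries again. Once it succeeds, the assignment is a permutation of the vertices, and its cycles supply a small partition into cliques.

The analysis needs just two facts about the quantities $n-\Capa_q$, $\Ind_q$, and $\minrank_\Fset$. Deleting a vertex together with its neighbors lowers each of them by at least one, and deleting a clique lowers each of them by at most one. Both facts are checked directly from the definitions. We do not need the crown lemma, confusion graphs, duality, or a separate rule for isolated vertices. The only results used without proof are Hall's theorem and the polynomial-time solvability of bipartite matching, on which the crown lemma itself rests (in the form of K\H{o}nig's theorem).

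Exhaustive search on the kernel gives the following algorithms.

\begin{theorem}\label{thm:FPT}
Fix an integer $q \geq 2$ and a finite field $\Fset$. On undirected graphs with $n$ vertices, $\SC_q$ and $\DIC_q$ can be solved in time $n^{O(1)}+2^{O(kq^{5k/2})}$, and $\DMR_\Fset$ can be solved in time $n^{O(1)}+k^{O(1)} \cdot |\Fset|^{25k^2/4}$.
\end{theorem}

Since $kq^{5k/2}=o(q^{3k})$ and $25/4<9$, this implies the bounds of~\cite[Theorem~1.4]{Haviv25}, whose main factors are $1.1996^{q^{3k}}$, $2^{q^{3k}}$, and $|\Fset|^{9k^2}$, respectively.

Let us indicate where the ingredients come from. A set that we delete is either an isolated vertex or a special kind of crown~\cite{ChorFJ04} with its head. The safety of our rule for the three problems is therefore a special case of~\cite[Lemmas~3.1 and~3.3]{Haviv25}, which we do not use, and our proof of the first fact above is a one-vertex version of the restriction arguments given there. Gadouleau~\cite{Gadouleau18} had earlier used a similar matching-based reduction for graph entropy, the large-alphabet version of storage capacity. The second fact is the familiar clique construction~\cite{Haemers78,BirkKol98}. Our use of Hall's theorem follows the standard proof of Tutte's theorem on perfect $2$-matchings~\cite{Tutte53} (see~\cite{LovaszP86}), and is akin to the Nemhauser--Trotter reduction for vertex cover~\cite{NemhauserT75}. Minimal independent sets violating Hall's condition were studied by Levit and Mandrescu~\cite{LevitM}. Finally, for the analogous dual coloring problem, kernels with $(2+\varepsilon)k$ vertices were obtained by Li, Ding, Yang, and Rong~\cite{LiDYR21}.

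\subsection{Outline}
Section~\ref{sec:prelim} defines the three quantities, proves the two inequalities, and states Hall's theorem. Section~\ref{sec:kernels} contains the algorithm and the proofs of Theorems~\ref{thm:kernel} and~\ref{thm:FPT}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Graphs are finite, simple, and undirected, and $K_0$ is the graph whose vertex set is empty. In a graph $G=(V,E)$, we write $N(v)$ for the set of neighbors of a vertex $v$ and put $N[v]=N(v)\cup\{v\}$. For $S \subseteq V$, we put $N(S)=\bigcup_{v \in S}N(v)$ and $N[S]=S \cup N(S)$. The set $N(S)$ may intersect $S$; the two are disjoint exactly when $S$ is independent. The graph $G-S$ is obtained by deleting the vertices of $S$. Our alphabet of size $q$ is $\Z_q$, and $x_S$ is the restriction of a word $x \in \Z_q^V$ to $S$.

\subsection{Storage Capacity, Index Coding, and Minrank}\label{sec:quantities}

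\begin{definition}
Let $G=(V,E)$ be a graph, $q \geq 2$ an integer, and $\Fset$ a field.
\begin{enumerate}
  \item A \emph{storage code} for $G$ is a nonempty set $X \subseteq \Z_q^V$ such that for every $v \in V$, words of $X$ that agree on $N(v)$ also agree on $v$. The largest value of $\log_q|X|$ is $\Capa_q(G)$.
  \item An \emph{index code} for $G$ is a function $\varphi$ on $\Z_q^V$ such that for every $v \in V$, the pair $(\varphi(x),x_{N(v)})$ determines $x_v$. The least integer $\ell$ for which some index code takes at most $q^\ell$ values is $\Ind_q(G)$. (Such values can be written as words of length $\ell$.)
  \item A matrix $M \in \Fset^{V \times V}$ \emph{represents} $G$ if its diagonal entries are nonzero and $M_{u,v}=0$ whenever $u$ and $v$ are distinct and non-adjacent. The least rank of such a matrix is $\minrank_\Fset(G)$.
\end{enumerate}
\end{definition}

Each of our problems asks whether $f(G) \leq |V|-k$, where $f(G)$ is one of $|V|-\Capa_q(G)$, $\Ind_q(G)$, and $\minrank_\Fset(G)$. The next definition lists all that we need to know about $f$.

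\begin{definition}[Admissible Function]
A real-valued function $f$ on graphs is \emph{admissible} if $f(K_0)=0$ and every graph $G$ satisfies
\begin{align}
f(G) &\geq f(G-N[v])+1 && \text{for every vertex } v, \label{eq:vertex}\\
f(G) &\leq f(G-K)+1 && \text{for every nonempty clique } K. \label{eq:clique}
\end{align}
\end{definition}

\begin{lemma}\label{lemma:admissible}
For every integer $q \geq 2$ and every field $\Fset$, the functions $|V|-\Capa_q(G)$, $\Ind_q(G)$, and $\minrank_\Fset(G)$ are admissible.
\end{lemma}

\begin{proof}
All three functions vanish on $K_0$.

\emph{Storage capacity.} Here~\eqref{eq:vertex} and~\eqref{eq:clique} read
\[ \Capa_q(G-N[v]) \geq \Capa_q(G)-|N(v)|, \qquad \Capa_q(G) \geq \Capa_q(G-K)+|K|-1. \]
On an optimal storage code for $G$, the restriction $x_{N[v]}$ is determined by $x_{N(v)}$, so it takes at most $q^{|N(v)|}$ values. Keep the words with the most frequent value and erase the coordinates in $N[v]$. As these coordinates are constant on the kept words, the words stay distinct and form a storage code for $G-N[v]$. This gives the first inequality. For the second, extend each word of an optimal storage code for $G-K$ in all the $q^{|K|-1}$ ways that satisfy $\sum_{u \in K}x_u=0$. A vertex of $K$ recovers its symbol from this equation, and the other vertices recover theirs as before.

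\emph{Index coding.} Let $\varphi$ be an index code for $G$ with at most $q^\ell$ values, where $\ell=\Ind_q(G)$. When $x_{N(v)}=0$, the value $\varphi(x)$ determines $x_v$. Hence the $q$ sets
\[ \{\varphi(x) \mid x_{N(v)}=0,\ x_v=a\}, \qquad a \in \Z_q, \]
are pairwise disjoint, and for some $a$ the set has size at most $q^{\ell-1}$. Substituting the constants $x_{N(v)}=0$ and $x_v=a$ into $\varphi$ gives an index code for $G-N[v]$ with at most $q^{\ell-1}$ values, proving~\eqref{eq:vertex}. For~\eqref{eq:clique}, append the symbol $\sum_{u \in K}x_u$ to an optimal index code for $G-K$. Every vertex of $K$ decodes from this symbol, since it knows the other summands.

\emph{Minrank.} If $M$ represents $G$, then deleting the rows and columns of $N(v)$ leaves a block-diagonal matrix whose blocks are the nonzero entry $M_{v,v}$ and a matrix representing $G-N[v]$. Thus $\rank M \geq 1+\minrank_\Fset(G-N[v])$, proving~\eqref{eq:vertex}. For~\eqref{eq:clique}, take the block-diagonal matrix formed by an optimal matrix for $G-K$ and the all-ones matrix on $K$, which has rank one.
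\end{proof}

\subsection{Hall's Theorem}

\begin{definition}[Matchable Set]
In a graph $G=(V,E)$, a set $S \subseteq V$ is \emph{matchable} if there is an injection $\pi:S \rightarrow V$ with $\pi(v) \in N(v)$ for all $v \in S$. Otherwise it is \emph{unmatchable}.
\end{definition}

We stress that $\pi$ may take values in $S$. The empty set is matchable, and so is every subset of a matchable set. Consider the bipartite graph on two copies of $V$ in which the left copy of each vertex is joined to the right copies of its neighbors. Then $S$ is matchable exactly when some matching covers its left copy. Hall's theorem and any polynomial-time bipartite matching algorithm therefore give the following.

\begin{theorem}[\cite{Hall35,HopcroftK73}]\label{thm:Hall}
A set $S$ of vertices of a graph is matchable if and only if $|N(T)| \geq |T|$ for all $T \subseteq S$. Whether a given set is matchable can be decided in polynomial time.
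\end{theorem}

\section{Kernels for the Three Problems}\label{sec:kernels}

Throughout this section, $f$ is an arbitrary admissible function.

\subsection{The Reduction Rule}

The first lemma justifies our only reduction rule.

\begin{lemma}\label{lemma:rule}
If $C$ is an inclusion-minimal unmatchable set in a graph $G$, then $C$ is independent and
\[ f(G)=f(G-N[C])+|C|. \]
\end{lemma}

\begin{proof}
All proper subsets of $C$ are matchable, so Hall's condition must fail for $C$ itself, that is, $|N(C)|<|C|$. Put $D=C \cap N(C)$. A vertex of $C \setminus D$ has no neighbor in $C$, hence
\[ |N(C \setminus D)| \leq |N(C)|-|D| < |C|-|D| = |C \setminus D|. \]
Thus $C \setminus D$ is unmatchable. By minimality $D=\emptyset$, so $C$ is independent.

Apply~\eqref{eq:vertex} to the vertices of $C$ one after another. By independence, each of them is still present when its turn comes, and we get $f(G) \geq f(G-N[C])+|C|$.

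For the converse, pick $c \in C$, and let $\pi:C \setminus\{c\} \rightarrow N(C)$ be an injection showing that $C \setminus \{c\}$ is matchable. It is onto, because $|N(C)| \leq |C|-1$. Therefore $\{c\}$ and the edges $\{v,\pi(v)\}$ partition $N[C]$ into $|C|$ cliques. Applying~\eqref{eq:clique} to them one after another gives $f(G) \leq f(G-N[C])+|C|$.
\end{proof}

The second lemma handles the graphs to which the rule does not apply.

\begin{lemma}\label{lemma:cycles}
If $G$ has $n$ vertices and its vertex set is matchable, then $f(G) \leq \lfloor 3n/5 \rfloor$.
\end{lemma}

\begin{proof}
The injection $\pi$ is now a permutation that sends every vertex to a neighbor, so each of its cycles has length $r \geq 2$. A cycle of length $3$ is a clique. Any other cycle splits into $\lceil r/2 \rceil$ cliques, namely, consecutive pairs and at most one single vertex. In all cases we use at most $3r/5$ cliques, because $(r+1)/2 \leq 3r/5$ for $r \geq 5$. The vertex set is thus partitioned into at most $\lfloor 3n/5 \rfloor$ cliques. Apply~\eqref{eq:clique} to each of them and use $f(K_0)=0$.
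\end{proof}

\subsection{The Kernelization Algorithm}

The same algorithm serves all three problems. In its description, $V$ and $N$ refer to the current graph, and $k$ may become negative during Step~\ref{step:reduce}.

\begin{tcolorbox}
Input: A graph $G=(V,E)$ and an integer $k \geq 0$.
\begin{enumerate}
  \item\label{step:reduce} While $V$ is unmatchable, find an inclusion-minimal unmatchable set $C$ and replace $(G,k)$ by $(G-N[C],\,k-|N(C)|)$.
  \item\label{step:output} If $|V|>\frac52(k-1)$, output $(K_0,0)$. Otherwise, output $(G,k)$.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
By Lemma~\ref{lemma:admissible}, each of the problems asks whether $|V|-f(G) \geq k$ for an admissible function $f$. By Lemma~\ref{lemma:rule}, an iteration of Step~\ref{step:reduce} lowers $|V|$ by $|C|+|N(C)|$ and lowers $f(G)$ by $|C|$. Both sides of the inequality thus drop by $|N(C)|$, and the answer is preserved.

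In Step~\ref{step:output} the set $V$ is matchable. If $|V|>\frac52(k-1)$, then Lemma~\ref{lemma:cycles} gives
\[ |V|-f(G) \geq \lceil 2|V|/5 \rceil \geq k, \]
so the answer is YES, as it is for $(K_0,0)$. Otherwise, the output $(G',k')$ has at most $\frac52(k'-1)$ vertices, which also forces $k' \geq 1$. In both cases, the output parameter lies between $0$ and the input parameter.

It remains to bound the running time. Every iteration deletes at least one vertex. To find $C$, start from $C=V$, scan the vertices once, and discard a vertex whenever $C$ stays unmatchable without it. The resulting set is minimal because subsets of matchable sets are matchable. Each test takes polynomial time by Theorem~\ref{thm:Hall}.
\end{proof}

\subsection{Fixed-Parameter Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:FPT}]
We may assume that $1 \leq k \leq n$, as the answer is otherwise immediate. Apply Theorem~\ref{thm:kernel} to obtain an equivalent instance with $m \leq 5k/2$ vertices. For the first two problems, go over all subsets of $\Z_q^m$ or over all functions $\Z_q^m \rightarrow \Z_q^m$, respectively. There are $2^{O(kq^{5k/2})}$ candidates. By comparing all pairs of words, one can check in time $q^{O(k)}$ whether a candidate is a code and count its words or values. For minrank, go over the $|\Fset|^{m^2} \leq |\Fset|^{25k^2/4}$ matrices, and compute in time $k^{O(1)}$ the rank of each one that represents the graph.
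\end{proof}

\begin{thebibliography}{99}

\bibitem{BBJK06}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol.
Index coding with side information.
{\em IEEE Trans. Inform. Theory}, 57(3):1479--1494, 2011.

\bibitem{BirkKol98}
Y.~Birk and T.~Kol.
Informed-source coding-on-demand (ISCOD) over broadcast channels.
In {\em Proc. IEEE INFOCOM}, 1998.

\bibitem{ChorFJ04}
B.~Chor, M.~Fellows, and D.~Juedes.
Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps.
In {\em Graph-Theoretic Concepts in Computer Science (WG)}, 2004.

\bibitem{Gadouleau18}
M.~Gadouleau.
On the possible values of the entropy of undirected graphs.
arXiv:1512.01348, 2015.

\bibitem{Haemers78}
W.~Haemers.
An upper bound for the Shannon capacity of a graph.
In {\em Algebraic Methods in Graph Theory (Szeged, 1978)}, Colloq. Math. Soc. J\'anos Bolyai 25. North-Holland, 1981.

\bibitem{Hall35}
P.~Hall.
On representatives of subsets.
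{\em J. London Math. Soc.}, 10:26--30, 1935.

\bibitem{Haviv25}
I.~Haviv.
Kernels for storage capacity and dual index coding.
arXiv:2504.12274, 2025.

\bibitem{HopcroftK73}
J.~E. Hopcroft and R.~M. Karp.
An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs.
{\em SIAM J. Comput.}, 2(4):225--231, 1973.

\bibitem{LevitM}
V.~E. Levit and E.~Mandrescu.
On the structure of the minimum critical independent set of a graph.
arXiv:1102.1859, 2011.

\bibitem{LiDYR21}
W.~Li, Y.~Ding, Y.~Yang, and G.~Rong.
A $(2+\varepsilon)k$-vertex kernel for the dual coloring problem.
{\em Theoret. Comput. Sci.}, 2021.

\bibitem{LovaszP86}
L.~Lov\'asz and M.~D. Plummer.
{\em Matching Theory}.
North-Holland, 1986.

\bibitem{Mazumdar15}
A.~Mazumdar.
Storage capacity of repairable networks.
{\em IEEE Trans. Inform. Theory}, 61(11):5810--5821, 2015.

\bibitem{NemhauserT75}
G.~L. Nemhauser and L.~E. Trotter, Jr.
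Vertex packings: structural properties and algorithms.
{\em Math. Programming}, 8:232--248, 1975.

\bibitem{ShanmugamD14}
K.~Shanmugam and A.~G. Dimakis.
Bounding multiple unicasts through index coding and locally repairable codes.
In {\em Proc. IEEE ISIT}, 2014.

\bibitem{Tutte53}
W.~T. Tutte.
The $1$-factors of oriented graphs.
{\em Proc. Amer. Math. Soc.}, 4:922--931, 1953.

\end{thebibliography}

\end{document}
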